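\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{\mathbf{P}}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title{A direct construction of equilibria for mean-field games with
two-sided singular control of a L\'evy process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
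In the stationary mean-field game of Oli\'u (2025), a player pushes a L\'evy
process up and down at proportional cost. The process has finite mean and is
not monotone. The running cost is jointly continuous and, as a function of the
state, it is $C^2$, minimal at zero and uniformly convex away from zero. We give
a short proof of the main results on this game: discounted equilibria exist,
they are described by the generator and by a Dynkin game, and a sequence of
them converges to an ergodic equilibrium, with convergence of the values in the
abelian sense. One sign condition in the original description has to be
corrected. The equilibrium barriers are found as a solution of two scalar
equations, and their optimality follows from the tangent line inequality. The
proof uses no best response map, no existence theory for Dynkin games and no
prior solution of the single-player problem.
\end{abstract}

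\section{Introduction}

A mean-field game (MFG) describes a large population through one representative
player, who optimizes against a given aggregate behavior. In equilibrium the
optimal choice reproduces that behavior; see \citet{LL} and \citet{CD}. When the
player uses singular controls and the aggregate is a stationary law, one looks
for equilibria given by reflection at barriers. For diffusions such games are
solved in \citet{CDF}, which also relates the discounted and ergodic criteria,
and in \citet{CMO}, where the control is two-sided. A recent variant with
constrained controls is studied in \citet{FLRS}.

For a single player who controls a L\'evy process, \citet{BY} treat the
two-sided problem when there are no positive jumps. For general jumps, the
one-sided problem is solved in \citet{NY} and, with state-dependent costs, in
\citet{MMO}. The two-sided problem is solved in \citet{MO}. There one first
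solves a Dynkin game, then proves that its value is regular, and then applies
verification theorems to a primitive of that value.

This note concerns the MFG that \citet{O} built on the last problem, and the
two main results of that paper, Theorems 2.10 and 2.12. The original proof, the
only one we know of, takes the discounted and ergodic theorems of \citet{MO} as
input. It shows that the thresholds of the Dynkin game are bounded, unique and
continuous in the mean-field parameter, and applies Brouwer's theorem to the
best response map. The ergodic limit is then obtained by renewal theory.

We work instead with the discounted marginal cost along the process $Z^{x,a,b}$
started at $x$ and reflected in $[a,b]$,
\[
w(x)=\E\int_0^\infty e^{-\epsilon t}c_x(Z^{x,a,b}_t,p)\,dt .
\]
Here $c$ is the running cost and $p$ is the mean-field parameter. If $q_u,q_d$
are the unit costs of pushing up and down, we ask that
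\[
w(a)=-q_u,\qquad w(b)=q_d .
\]
We insert for $p$ the value generated by the barriers $a,b$ themselves. A check
of signs on the four sides of a rectangle then gives a solution. The tangent
line inequality for $c$ shows that this solution is an equilibrium, and the same
inequality yields the ergodic equilibrium as $\epsilon\to0$. The statements on
the generator and the Dynkin game are derived afterwards and play no role in
existence.

Several ingredients are borrowed. The one-barrier version of these equations,
and of the fact that $w$ is the derivative of the value function, is due to
\citet{NY}. Proving optimality from convexity and a first-order condition is the
method of \citet{CH} and \citet{BR}. Passing from an optimal control to a saddle
point of a Dynkin game goes back to \citet{KW}. Lemma \ref{L:comparison} is a
comparison principle of the kind found in \citet{KLRS} and \citet{BKR}, and
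Lemma \ref{L:ito} follows the computation of loss rates by It\^o's formula in
\citet{AAGP}. Our contribution is to solve for both barriers and the mean field
in one step, and to deduce all the remaining statements from this solution.

The results used without proof are the basic properties of L\'evy processes and
of their reflections recalled in Section \ref{S:framework}, the
Poincar\'e--Miranda theorem and, in Lemma \ref{L:smooth} only, Rogozin's theorem
on regularity of half-lines.

Section \ref{S:framework} presents the model and the two theorems. Section
\ref{S:discounted} treats the discounted game and Section \ref{S:ergodic} the
ergodic one.

\section{Framework and main results}\label{S:framework}

\subsection{The process, the controls and the costs}

Let $X$ be a real L\'evy process with respect to a right-continuous complete
filtration. We take $X_0=0$ and write the uncontrolled state as $x+X_t$, so that
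one path drives all initial states. We assume that $X_1$ has a finite mean $\mu$
and that neither $X$ nor $-X$ is a subordinator. The Gaussian coefficient is
$\nu$, and the jump measure $\Pi$ satisfies $\int(y^2\wedge|y|)\Pi(dy)<\infty$.

Let $\cD$ be the class of functions on $\R$ that have a bounded continuous
derivative and, if $X$ has unbounded variation, also a bounded continuous second
derivative. For $g\in\cD$ the function
\[
\cL g(x)=\mu g'(x)+\frac{\nu^2}{2}g''(x)
+\int_\R\big(g(x+y)-g(x)-yg'(x)\big)\Pi(dy)
\]
is bounded and continuous (the second term is omitted if $\nu=0$). It\^o's
formula gives, for $\epsilon\ge0$ and bounded stopping times $\rho$,
\begin{equation}\label{E:dynkin}
g(x)=\E\Big(\int_0^\rho e^{-\epsilon t}(\epsilon g-\cL g)(x+X_t)\,dt
+e^{-\epsilon\rho}g(x+X_\rho)\Big).
\end{equation}
In particular $(\E g(x+X_t)-g(x))/t\to\cL g(x)$ as $t\downarrow0$ for every $x$;
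that is, $g$ is in the domain of the infinitesimal generator. If $g$ is bounded
and $\epsilon>0$, then \eqref{E:dynkin} extends to all stopping times.
Discounted terms at an infinite time are always read as zero.

\begin{definition}
The set $\cA$ of \emph{admissible controls} consists of the pairs $\eta=(U,D)$
of non-negative, adapted, right-continuous, nondecreasing processes with
$\E(U_t+D_t)<\infty$ for all $t$. We put $U_{0-}=D_{0-}=0$. The controlled state
from $x$ is $Y_t=x+X_t+U_t-D_t$.
\end{definition}

For $a<b$, the \emph{reflecting control} $\eta^{a,b}=(U^{a,b},D^{a,b})$ from $x$
is the pathwise unique solution of the Skorokhod problem: the state
\[
Z^{x,a,b}_t=x+X_t+U^{a,b}_t-D^{a,b}_t
\]
stays in $[a,b]$, and the measures $dU^{a,b}$ and $dD^{a,b}$ on $[0,\infty)$ are
carried by $\{t:Z_t^{x,a,b}=a\}$ and $\{t:Z_t^{x,a,b}=b\}$, respectively. The
reflected process starts at the point of $[a,b]$ closest to $x$, is strong
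Markov, and converges in law to a distribution $\pi^{a,b}$ that does not depend
on $x$; see \citet{KLRS} and \citet{AAGP}. For $a=b$ we put $Z^{x,a,a}\equiv a$
and $\pi^{a,a}=\delta_a$. If $X$ has bounded variation, $\eta^{a,a}$ is the
minimal control that holds the state at $a$.

Fix $q_u,q_d>0$ and a continuous $f\colon\R\to\R$. The population affects the
player only through the integral $p$ of $f$ against its limiting law, so we
index all costs by $p\in\R$. A population that reflects in $[a,b]$ produces
\[
p^{a,b}=\int f\,d\pi^{a,b}=\lim_{t\to\infty}\E f(Z^{0,a,b}_t).
\]

\begin{assumption}\label{A:cost}
The running cost $c\colon\R^2\to[0,\infty)$ is continuous. Each $c(\cdot,p)$ is
$C^2$, strictly convex and minimal at zero, and
$\inf\{c_{xx}(x,p):|x|\ge r,\ p\in\R\}>0$ for every $r>0$.
\end{assumption}

Writing $m$ for this infimum when $r=1$, we have
\begin{equation}\label{E:growth}
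c_x(z',p)-c_x(z,p)\ge m(z'-z-2)^+\quad(z\le z'),\qquad
c(y,p)\ge\frac m2\big((|y|-1)^+\big)^2 .
\end{equation}
Also, $c_x$ is jointly continuous: by convexity it is both an infimum and a
supremum of continuous difference quotients.

\begin{definition}
For $\eta\in\cA$, with state $Y$ from $x$, and for $\epsilon>0$, let
\begin{align*}
K_T(x,\eta,p)&=\E\Big(\int_0^Tc(Y_t,p)\,dt+q_uU_T+q_dD_T\Big),\\
C_\epsilon(\eta)&=\E\int_{[0,\infty)}e^{-\epsilon t}(q_u\,dU_t+q_d\,dD_t).
\end{align*}
The \emph{discounted} and \emph{ergodic costs} are
\begin{align*}
J_\epsilon(x,\eta,p)&=\E\int_0^\infty e^{-\epsilon t}c(Y_t,p)\,dt
+C_\epsilon(\eta),\\
J(x,\eta,p)&=\limsup_{T\to\infty}K_T(x,\eta,p)/T .
\end{align*}
Their infima over $\cA$ are denoted by $G_\epsilon(x,p)$ and $G(x,p)$.
\end{definition}

By Tonelli's theorem,
\begin{equation}\label{E:abel}
\epsilon J_\epsilon(x,\eta,p)
=\int_0^\infty\epsilon^2e^{-\epsilon T}K_T(x,\eta,p)\,dT .
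\end{equation}
Here $K_T$ is nondecreasing in $T$ and
$\int_0^\infty\epsilon^2Te^{-\epsilon T}dT=1$. So if $J<\infty$, then every
$J_\epsilon$ is finite and $\limsup_{\epsilon\to0}\epsilon J_\epsilon\le J$. If
moreover $K_T/T$ converges, then $\epsilon J_\epsilon\to J$.

\begin{definition}
Let $a\le b$, with $a<b$ if $X$ has unbounded variation. The pair $(a,b)$ is an
\emph{$\epsilon$-discounted equilibrium} if
$J_\epsilon(x,\eta^{a,b},p^{a,b})=G_\epsilon(x,p^{a,b})$ for all $x$. It is an
\emph{ergodic equilibrium} if $J(x,\eta^{a,b},p^{a,b})=G(x,p^{a,b})$ for all $x$.
\end{definition}

\subsection{Main results}

The hypotheses on $X$ and $f$, and Assumption \ref{A:cost}, are in force
throughout. For an initial state $x$ define the threshold times
\[
\tau(a)=\inf\{t\ge0:x+X_t\le a\},\qquad \sigma(b)=\inf\{t\ge0:x+X_t\ge b\},
\]
and the payoff of the adjoint Dynkin game,
\[
M^p_x(\tau,\sigma)=\E\Big(\int_0^{\tau\wedge\sigma}e^{-\epsilon t}c_x(x+X_t,p)\,dt
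+q_de^{-\epsilon\sigma}\one_{\{\sigma\le\tau\}}
-q_ue^{-\epsilon\tau}\one_{\{\tau<\sigma\}}\Big).
\]
The payoff is finite for threshold times. It is finite for all stopping times
under the integrability condition
\begin{equation}\label{E:integrable}
\E\int_0^\infty e^{-\epsilon t}|c_x(x+X_t,p)|\,dt<\infty
\qquad\text{for all }x,p\in\R,
\end{equation}
which corresponds to Assumption 2.5(iii) of \citet{O}. We need it only where it
is mentioned.

\begin{theorem}\label{T:discounted}
Let $\epsilon>0$.
\begin{itemize}
\item[\rm(i)] For every $p\in\R$ the function $G_\epsilon(\cdot,p)$ belongs to
$\cD$, and hence to the domain of the infinitesimal generator.
\item[\rm(ii)] A pair $(a,b)$ is an $\epsilon$-discounted equilibrium if and
only if, with $u=G_\epsilon(\cdot,p^{a,b})$, the function
$\cL u-\epsilon u+c(\cdot,p^{a,b})$ is strictly decreasing on $(-\infty,a]$,
zero on $(a,b)$ and strictly increasing on $[b,\infty)$.
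\item[\rm(iii)] There is an $\epsilon$-discounted equilibrium with
$a^*_\epsilon<0<b^*_\epsilon$. For $p=p^{a^*_\epsilon,b^*_\epsilon}$, the
derivative $V$ of $G_\epsilon(\cdot,p)$ satisfies
\begin{gather*}
V(x)=\sup_{a\le0}\inf_{b\ge0}M^p_x(\tau(a),\sigma(b))
=M^p_x(\tau(a^*_\epsilon),\sigma(b^*_\epsilon)),\qquad x\in\R,\\
a^*_\epsilon=\sup\{x:V(x)=-q_u\},\qquad b^*_\epsilon=\inf\{x:V(x)=q_d\}.
\end{gather*}
Under \eqref{E:integrable}, $(\tau(a^*_\epsilon),\sigma(b^*_\epsilon))$ is a
saddle point among all stopping times.
\end{itemize}
\end{theorem}

\begin{remark}\label{R:sign}
In \citet[Theorem 2.10(ii)]{O} the condition on $(-\infty,a]$ is printed as
$\cL u-\epsilon u+c\le0$. No pair satisfies it, since Lemma \ref{L:hjb} shows
that this function is strictly positive on a left half-line. The printed
implication is therefore vacuous, and the claim that the equilibrium meets its
condition needs a correction. We use the mirror image of the condition on
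$[b,\infty)$, which makes the criterion necessary as well as sufficient.
\end{remark}

\begin{theorem}\label{T:ergodic}
There are an ergodic equilibrium with $a^*<0<b^*$, a sequence $\epsilon_n\to0$
and $\epsilon_n$-discounted equilibria $(a_n,b_n)$ such that
\begin{itemize}
\item[\rm(i)] $(a_n,b_n)\to(a^*,b^*)$;
\item[\rm(ii)] $\epsilon_nG_{\epsilon_n}(x,p^{a_n,b_n})\to G(x,p^{a^*,b^*})$ for
every $x\in\R$.
\end{itemize}
\end{theorem}

This is \citet[Theorem 2.12]{O}, with strict inequalities in place of
$a^*\le0\le b^*$.

\section{Equilibrium of the discounted game}\label{S:discounted}

After two lemmas on reflection, we construct the equilibrium in Subsection
\ref{S:barriers}. Subsection \ref{S:generator} supplies its description and is
not used in the ergodic problem.

\subsection{Reflected paths}

\begin{lemma}\label{L:comparison}
Let $a\le b$ and $a'\le b'$. If $x\le x'$, $a\le a'$ and $b\le b'$, then
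$Z^{x,a,b}\le Z^{x',a',b'}$ on every path. Without these three inequalities,
\begin{equation}\label{E:lipschitz}
\sup_{t\ge0}|Z_t^{x,a,b}-Z_t^{x',a',b'}|\le\max\{|x-x'|,|a-a'|,|b-b'|\}.
\end{equation}
\end{lemma}

\begin{proof}
Both claims are clear if one of the intervals is a point. Otherwise, abbreviate
the two solutions by $(Z,U,D)$ and $(Z',U',D')$, and let
\[
H=Z-Z'=x-x'+(U+D')-(D+U'),\qquad H_{0-}=x-x'\le0 .
\]
When $H_t>0$ we have $Z_t>a$ and $Z'_t<b'$, so $d(U+D')$ gives no mass to
$\{t:H_t>0\}$. Suppose that $H_t>0$, and let
$s=\inf\{r\in[0,t]:H>0\text{ on }[r,t]\}$. Then $H_s\ge H_t>0$, and therefore
$H_{s-}\ge H_s>0$. This is false if $s=0$, and contradicts the choice of $s$ if
$s>0$.

If $\delta$ is the maximum in \eqref{E:lipschitz}, the first claim gives
$Z^{x',a',b'}\le Z^{x+\delta,a+\delta,b+\delta}=Z^{x,a,b}+\delta$. Exchanging
the two triples completes the proof.
\end{proof}

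\begin{lemma}\label{L:ito}
Let $a<b$ and $Z=Z^{x,a,b}$. If $\psi\in C^2(\R)$ satisfies $\psi'=-q_u$ on
$(-\infty,a]$ and $\psi'=q_d$ on $[b,\infty)$, then
\begin{equation}\label{E:cost}
K_T(x,\eta^{a,b},p)=\psi(x)-\E\psi(Z_T)
+\int_0^T\E\big(c(Z_t,p)+\cL\psi(Z_t)\big)\,dt .
\end{equation}
In particular, $\eta^{a,b}$ is admissible and has finite ergodic and discounted
costs.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $\psi(Z)$, splitting each jump of $Z$ into the jump of
$X$ and the push that follows it. Upward pushes, including the initial one, take
place in $(-\infty,a]$, and downward pushes in $[b,\infty)$. Together they
contribute exactly $-q_uU_T^{a,b}-q_dD_T^{a,b}$. Thus
\[
\psi(Z_T)=\psi(x)+\int_0^T\cL\psi(Z_t)\,dt-q_uU^{a,b}_T-q_dD^{a,b}_T+N_T,
\]
where $N$ collects the integrals against the Brownian part and the compensated
jump measure of $X$. Since $\psi$ is Lipschitz and
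$\int(y^2\wedge|y|)\Pi(dy)<\infty$, $N$ is a martingale of mean zero. This gives
\eqref{E:cost}, whose right side is $O(1+T)$.
\end{proof}

\subsection{The barrier equations}\label{S:barriers}

For $\epsilon>0$, $a\le b$ and $p\in\R$, put
\[
w(x)=\E\int_0^\infty e^{-\epsilon t}c_x(Z^{x,a,b}_t,p)\,dt .
\]
By \eqref{E:lipschitz} and the uniform continuity of $c_x$ and $f$ on compact
sets, $w(x)$ is continuous in $(x,a,b,p)$ and $p^{a,b}$ is continuous in
$(a,b)$. The function $w$ is constant on $(-\infty,a]$ and on $[b,\infty)$. It
is strictly increasing on $[a,b]$, because paths from distinct points of $[a,b]$
remain ordered and, by right-continuity, differ for a positive time.

We consider the equations
\begin{equation}\label{E:barriers}
w(a)=-q_u,\qquad w(b)=q_d .
\end{equation}
They imply $-q_u\le w\le q_d$. They also imply $a<0<b$, since $c_x(z,p)$ has
the sign of $z$.

To solve them we use the Poincar\'e--Miranda theorem \citep{Kulpa}: two
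continuous functions $F_1,F_2$ on $[0,1]\times[0,L]$ have a common zero if
$F_1(0,\cdot)\le0\le F_1(1,\cdot)$ and $F_2(\cdot,0)\le0\le F_2(\cdot,L)$.

\begin{proposition}\label{P:existence}
For every $\epsilon_0>0$ there is $L>0$ such that, for each
$\epsilon\in(0,\epsilon_0]$, some pair with $b-a\le L$ solves \eqref{E:barriers}
with $p=p^{a,b}$. The same holds with any fixed $p\in\R$ in place of $p^{a,b}$.
\end{proposition}

\begin{proof}
For $(\theta,d)\in[0,1]\times[0,L]$ take $a=(\theta-1)d$, $b=\theta d$ and
$p=p^{a,b}$, and define the continuous functions
\[
F_1(\theta,d)=q_dw(a)+q_uw(b),\qquad F_2(\theta,d)=w(b)-w(a)-q_u-q_d .
\]
The system $F_1=F_2=0$ is equivalent to \eqref{E:barriers}.

If $\theta=0$, then $c_x(\cdot,p)\le0$ on $[a,b]$, so $F_1\le0$. Likewise
$F_1\ge0$ if $\theta=1$. If $d=0$, then $F_2=-q_u-q_d<0$.

Finally let $d=L$, and put $R=\sup_{t\le1}|X_t|$. For $t\le1$ the pathwise
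comparison gives $Z_t^{a,a,b}\le Z_t^{a+R,a,b+2R}=a+R+X_t\le a+2R$, and
symmetrically $Z_t^{b,a,b}\ge b-2R$. Since $Z^{a,a,b}\le Z^{b,a,b}$ at all
times, \eqref{E:growth} yields
\[
w(b)-w(a)\ge me^{-\epsilon_0}\E(L-4R-2)^+ .
\]
The right side tends to infinity with $L$. Choose $L$ so that it exceeds
$q_u+q_d$. Then $F_2(\cdot,L)>0$, and a common zero exists. For the last
assertion take $f\equiv p$.
\end{proof}

We now show that \eqref{E:barriers} implies optimality. Denote the tangent to
$c(\cdot,p)$ at $z$ by
\[
\ell(y;z,p)=c(z,p)+c_x(z,p)(y-z).
\]
Then $\ell(y;z,p)\le c(y,p)$, with equality only for $y=z$.

\begin{proposition}\label{P:optimal}
Let $(a,b)$ solve \eqref{E:barriers} for given $\epsilon$ and $p$, and let
$Z=Z^{x,a,b}$. If $\eta\in\cA$ has $C_\epsilon(\eta)<\infty$ and $Y$ is its
state from $x'$, then
\begin{equation}\label{E:tangent}
\E\int_0^\infty e^{-\epsilon t}\ell(Y_t;Z_t,p)\,dt+C_\epsilon(\eta)
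\ge J_\epsilon(x,\eta^{a,b},p)+w(x)(x'-x).
\end{equation}
Consequently $G_\epsilon(x,p)=J_\epsilon(x,\eta^{a,b},p)$ for all $x$, no other
pair of barriers has this property, and $G_\epsilon(\cdot,p)$ is convex with
derivative $w$.
\end{proposition}

\begin{proof}
Let $A$ be any of $U,D,U^{a,b},D^{a,b}$. For $r>0$ define the stopping time
$\rho_r=\inf\{t:A_t\ge r\}$, so that $A_t=\int_0^\infty\one_{\{\rho_r\le t\}}dr$.
Fubini's theorem and the strong Markov property give
\begin{align*}
\E\int_0^\infty e^{-\epsilon t}c_x(Z_t,p)A_t\,dt
&=\int_0^\infty\E\Big(\int_{\rho_r}^\infty e^{-\epsilon t}c_x(Z_t,p)\,dt\Big)dr\\
&=\int_0^\infty\E\big(e^{-\epsilon\rho_r}w(Z_{\rho_r})\big)\,dr
=\E\int_{[0,\infty)}e^{-\epsilon t}w(Z_t)\,dA_t .
\end{align*}
All integrals converge absolutely, because $c_x(Z_t,p)$ is bounded and
$\E\int e^{-\epsilon t}dA_t$ is finite. Since
$Y-Z=x'-x+U-D-U^{a,b}+D^{a,b}$, we get
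\begin{align*}
&\E\int_0^\infty e^{-\epsilon t}c_x(Z_t,p)(Y_t-Z_t)\,dt\\
&\qquad=w(x)(x'-x)+\E\int_{[0,\infty)}e^{-\epsilon t}w(Z_t)\,
d\big(U-D-U^{a,b}+D^{a,b}\big)_t\\
&\qquad\ge w(x)(x'-x)-C_\epsilon(\eta)+C_\epsilon(\eta^{a,b}).
\end{align*}
Here we used that $-q_u\le w\le q_d$, that $w(Z_t)=-q_u$ where $U^{a,b}$ acts,
and that $w(Z_t)=q_d$ where $D^{a,b}$ acts. This is \eqref{E:tangent}.

As $\ell\le c$, it follows that
\[
J_\epsilon(x',\eta,p)\ge J_\epsilon(x,\eta^{a,b},p)+w(x)(x'-x)
\]
for every $\eta\in\cA$, the case $C_\epsilon(\eta)=\infty$ being trivial. Taking
$x'=x$ proves that $\eta^{a,b}$ is optimal. Taking the infimum over $\eta$ then
shows that $w(x)$ is a subgradient of $G_\epsilon(\cdot,p)$ at each $x$. So
$G_\epsilon(\cdot,p)$ is convex and, as $w$ is continuous, has derivative $w$.

If $\eta$ is optimal from $x$, then \eqref{E:tangent} forces
$\ell(Y_t;Z_t,p)=c(Y_t,p)$ almost everywhere, so $Y=Z$ by right-continuity. If
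$\eta^{a',b'}$ is optimal from every $x$, the equality $Y_0=Z_0$ for all $x$
gives $(a',b')=(a,b)$.
\end{proof}

These two propositions already prove that a discounted equilibrium exists.

\subsection{The generator and the adjoint Dynkin game}\label{S:generator}

In the next three lemmas $\epsilon$ and $p$ are fixed, $(a,b)$ solves
\eqref{E:barriers}, and $u=G_\epsilon(\cdot,p)$. Thus $u'=w$.

We use Rogozin's theorem \citep[Theorem 6.5]{Kyp}: if $X$ has unbounded
variation, it enters both $(0,\infty)$ and $(-\infty,0)$ immediately, almost
surely. An integral like \eqref{E:second} appears as a bound on difference
quotients in \citet[Lemma 3.2]{O}.

\begin{lemma}\label{L:smooth}
The function $u$ belongs to $\cD$.
\end{lemma}

\begin{proof}
As $w$ is bounded and continuous, we may assume that $X$ has unbounded
variation. Let $I_t=\inf_{s\le t}X_s$ and $S_t=\sup_{s\le t}X_s$.

If $a-I_t<x<b-S_t$, then $Z^{x,a,b}_t=x+X_t$. If $x<a-I_t$, then $Z^{x,a,b}$ has
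been pushed up, and so has visited $a$, by time $t$. By Lemma
\ref{L:comparison} it meets $Z^{a,a,b}$ there, and the two agree from then on.
Likewise $Z_t^{x,a,b}=Z_t^{b,a,b}$ if $x>b-S_t$. Hence the Lipschitz map
$x\mapsto Z^{x,a,b}_t$ has derivative $\one_{\{a-I_t<x<b-S_t\}}$ except at two
points at most. By Fubini's theorem, $w$ is a primitive of the bounded function
\begin{equation}\label{E:second}
x\mapsto\E\int_0^\infty e^{-\epsilon t}c_{xx}(x+X_t,p)
\one_{\{a-I_t<x<b-S_t\}}\,dt .
\end{equation}

Fix a level $y$ and let $\rho=\inf\{t:S_t\ge y\}$. This is the increasing limit
of the passage times of $X$ above $y-1/n$, so quasi-left-continuity gives
$X_\rho\ge y$ almost surely on $\{\rho<\infty\}$. By Rogozin's theorem applied at
$\rho$, we have $S_t>y$ for all $t>\rho$. Thus, almost surely, $S_t=y$ for at
most one $t$, and the same holds for $I_t$. Dominated convergence now shows that
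\eqref{E:second} is continuous.
\end{proof}

\begin{lemma}\label{L:hjb}
The continuous function $h=\cL u-\epsilon u+c(\cdot,p)$ is strictly decreasing
on $(-\infty,a]$, zero on $[a,b]$ and strictly increasing on $[b,\infty)$.
\end{lemma}

\begin{proof}
For $\delta>0$ let $\rho=1\wedge\inf\{t:|X_t|\ge\delta\}$, which is positive.
Consider the control that is idle before $\rho$ and reflects in $[a,b]$ from
$\rho$ on. By the strong Markov property and \eqref{E:dynkin}, its cost from $x$
is
\[
\E\Big(\int_0^\rho e^{-\epsilon t}c(x+X_t,p)\,dt+e^{-\epsilon\rho}u(x+X_\rho)\Big)
=u(x)+\E\int_0^\rho e^{-\epsilon t}h(x+X_t)\,dt .
\]
The cost is finite, so the control is admissible and the cost is at least
$u(x)$. It equals $u(x)$ if $[x-\delta,x+\delta]\subset[a,b]$, since the control
is then $\eta^{a,b}$. Taking $\delta$ small and using the continuity of $h$, we
obtain $h\ge0$ on $\R$ and $h=0$ on $[a,b]$.

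For $x\ge b$,
\[
h(x)=c(x,p)-\epsilon u(x)+\mu q_d+\int_\R\big(u(x+y)-u(x)-q_dy\big)\Pi(dy).
\]
As $u$ is convex on $\R$ and affine on $[b,\infty)$, the function $h$ is
strictly convex on $[b,\infty)$. It is minimal at $b$, so it is strictly
increasing there. The argument on $(-\infty,a]$ is symmetric.
\end{proof}

\begin{lemma}\label{L:saddle}
For all $x$ and all threshold times $\tau=\tau(a')$, $\sigma=\sigma(b')$,
\begin{equation}\label{E:saddle}
M^p_x(\tau,\sigma(b))\le w(x)\le M^p_x(\tau(a),\sigma).
\end{equation}
Under \eqref{E:integrable} this holds for all stopping times $\tau,\sigma$.
\end{lemma}

\begin{proof}
For $0<\delta\le1$ the function $g=(u(\cdot+\delta)-u)/\delta$ is bounded and
belongs to $\cD$. Since $h$ is nondecreasing on $[a,\infty)$,
\[
(\epsilon g-\cL g)(z)\le\frac{c(z+\delta,p)-c(z,p)}{\delta},\qquad z\ge a .
\]
Insert this in \eqref{E:dynkin} with $\rho=\tau(a)\wedge\sigma$, and let
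$\delta\downarrow0$:
\[
w(x)\le\E\Big(\int_0^\rho e^{-\epsilon t}c_x(x+X_t,p)\,dt
+e^{-\epsilon\rho}w(x+X_\rho)\Big).
\]
Dominated convergence applies because the quotient lies between $c_x(z,p)$ and
$c_x(z+1,p)$, and either $x+X_t$ is bounded before $\rho$ or
\eqref{E:integrable} holds. Now $w(x+X_\rho)$ equals $-q_u$ on
$\{\tau(a)<\sigma\}$ and is at most $q_d$ otherwise. This proves the second
inequality. The first follows in the same way with $\delta\uparrow0$ and
$\rho=\tau\wedge\sigma(b)$, since $h$ is nonincreasing on $(-\infty,b]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:discounted}]
By Proposition \ref{P:existence}, for each $p$ the equations \eqref{E:barriers}
have a solution $(a_p,b_p)$. Lemma \ref{L:smooth} then gives (i).

For (ii), put $p=p^{a,b}$. By Proposition \ref{P:optimal}, $(a,b)$ is an
equilibrium exactly when $(a,b)=(a_p,b_p)$. By Lemma \ref{L:hjb}, the condition
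in (ii) is equivalent to the same equality.

For (iii), take a solution of \eqref{E:barriers} with $p=p^{a,b}$ from
Proposition \ref{P:existence}. It has $a<0<b$. By Proposition \ref{P:optimal} it
is an equilibrium and $V=w$. The assertions on the Dynkin game follow from
\eqref{E:saddle}. The formulas for the barriers hold because $w$ increases
strictly from $-q_u$ to $q_d$ on $[a,b]$ and is constant on either side.
\end{proof}

\section{Equilibrium of the ergodic game}\label{S:ergodic}

\subsection{Vanishing discount}

We need to know that the barriers do not collapse as $\epsilon\to0$, and that
the costs of reflection converge.

\begin{lemma}\label{L:away}
For each $L>0$ there is $\kappa>0$, independent of $\epsilon$ and $p$, such that
every solution of \eqref{E:barriers} with $b-a\le L$ satisfies
$c_x(a,p)\le-\kappa$ and $c_x(b,p)\ge\kappa$.
\end{lemma}

\begin{proof}
Since $-X$ is not a subordinator, $\beta=\P(X_s>L)>0$ for some $s>0$. Let $\rho$
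be the first time at which $Z=Z^{a,a,b}$ equals $b$. There is no downward push
before $\rho$. So on $\{\rho>ns\}$ the increments $X_{ks}-X_{(k-1)s}$,
$1\le k\le n$, are all at most $L$. Hence $\P(\rho>ns)\le(1-\beta)^n$ and
$\E\rho\le s/\beta$. By the strong Markov property, and because $c_x(a,p)<0$,
\[
-q_u=w(a)=\E\Big(\int_0^\rho e^{-\epsilon t}c_x(Z_t,p)\,dt
+e^{-\epsilon\rho}q_d\Big)\ge c_x(a,p)\,\frac s\beta .
\]
The bound at $b$ is symmetric and uses that $X$ is not a subordinator.
\end{proof}

\begin{lemma}\label{L:limit}
If $\epsilon_n>0$ and $(\epsilon_n,a_n,b_n,p_n)\to(0,a,b,p)$ with $a<b$, then
\[
\epsilon_nJ_{\epsilon_n}(x,\eta^{a_n,b_n},p_n)\to J(x,\eta^{a,b},p)
\qquad\text{for every }x\in\R .
\]
\end{lemma}

\begin{proof}
Choose $\psi$ as in Lemma \ref{L:ito}, with $\psi''$ supported in a compact
subset of $(a,b)$. The same $\psi$ then serves for $(a_n,b_n)$ when $n$ is
large. By \eqref{E:cost} and convergence in law, $K_T(x,\eta^{a,b},p)/T$
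converges to $\int(c(\cdot,p)+\cL\psi)\,d\pi^{a,b}$. By \eqref{E:cost},
\eqref{E:lipschitz} and the uniform continuity of $c$, $\psi$ and $\cL\psi$ on
compact sets,
\[
\sup_{T\ge0}\frac{|K_T(x,\eta^{a_n,b_n},p_n)-K_T(x,\eta^{a,b},p)|}{1+T}\to0 .
\]
The claim follows by inserting these two facts in \eqref{E:abel}.
\end{proof}

\subsection{Proof of Theorem \ref{T:ergodic}}

\begin{proof}
Take $\epsilon_n\to0$ in $(0,1]$. Proposition \ref{P:existence}, with
$\epsilon_0=1$, gives solutions $(a_n,b_n)$ of \eqref{E:barriers} for
$\epsilon_n$ and $p_n=p^{a_n,b_n}$, with $a_n<0<b_n$ and $b_n-a_n\le L$. They
are discounted equilibria by Proposition \ref{P:optimal}. Along a subsequence
$(a_n,b_n)\to(a^*,b^*)$, and then $p_n\to p=p^{a^*,b^*}$. Lemma \ref{L:away}
gives $c_x(a^*,p)<0<c_x(b^*,p)$, so $a^*<0<b^*$. By Lemma \ref{L:limit},
\begin{equation}\label{E:values}
\epsilon_nG_{\epsilon_n}(x,p_n)\to J(x,\eta^{a^*,b^*},p),\qquad x\in\R .
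\end{equation}
It remains to show that this limit is $G(x,p)$.

Both $c(\cdot,p_n)$ and $c_x(\cdot,p_n)$ converge uniformly on $[-L,L]$, and by
\eqref{E:growth} $|y|$ is at most a constant times $1+c(y,p)$. Hence there are
positive $\delta_n\to0$ such that, for all $|z|\le L$ and $y\in\R$,
\[
\ell(y;z,p_n)\le\ell(y;z,p)+\delta_n\big(1+c(y,p)\big)
\le(1+\delta_n)c(y,p)+\delta_n .
\]
Let $\eta\in\cA$ have $J(x,\eta,p)<\infty$, so that all its discounted costs at
$p$ are finite. Inequality \eqref{E:tangent} for $(\epsilon_n,a_n,b_n,p_n)$,
with $x'=x$, gives
\[
\epsilon_nG_{\epsilon_n}(x,p_n)
\le(1+\delta_n)\,\epsilon_nJ_{\epsilon_n}(x,\eta,p)+\delta_n .
\]
Let $n\to\infty$. By \eqref{E:values} and the observation after \eqref{E:abel},
we obtain $J(x,\eta^{a^*,b^*},p)\le J(x,\eta,p)$. Thus $(a^*,b^*)$ is an ergodic
equilibrium, and \eqref{E:values} is statement (ii).
\end{proof}

\begin{thebibliography}{99}

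\bibitem[Andersen et al.(2015)]{AAGP}
Andersen, L.N., Asmussen, S., Glynn, P.W. and Pihlsg{\aa}rd, M. (2015).
L\'evy processes with two-sided reflection. In \emph{L\'evy Matters V},
Lecture Notes in Math. 2149, 67--182. Springer.

\bibitem[Bank and Riedel(2001)]{BR}
Bank, P. and Riedel, F. (2001). Optimal consumption choice with intertemporal
substitution. \emph{Ann. Appl. Probab.} 11, 750--788.

\bibitem[Baurdoux and Yamazaki(2015)]{BY}
Baurdoux, E.J. and Yamazaki, K. (2015). Optimality of doubly reflected L\'evy
processes in singular control. \emph{Stochastic Process. Appl.} 125, 2727--2751.

\bibitem[Burdzy et al.(2009)]{BKR}
Burdzy, K., Kang, W. and Ramanan, K. (2009). The Skorokhod problem in a
time-dependent interval. \emph{Stochastic Process. Appl.} 119, 428--452.

\bibitem[Cadenillas and Haussmann(1994)]{CH}
Cadenillas, A. and Haussmann, U.G. (1994). The stochastic maximum principle for
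a singular control problem. \emph{Stochastics Stochastics Rep.} 49, 211--237.

\bibitem[Cao et al.(2023)]{CDF}
Cao, H., Dianetti, J. and Ferrari, G. (2023). Stationary discounted and ergodic
mean field games with singular controls. \emph{Math. Oper. Res.} 48.
doi:10.1287/moor.2022.1323.

\bibitem[Carmona and Delarue(2018)]{CD}
Carmona, R. and Delarue, F. (2018). \emph{Probabilistic Theory of Mean Field
Games with Applications I--II}. Springer.

\bibitem[Christensen et al.(2023)]{CMO}
Christensen, S., Mordecki, E. and Oli\'u, F. (2023). Two sided ergodic singular
control and mean field game for diffusions. arXiv:2306.09263.

\bibitem[Ferrari et al.(2026)]{FLRS}
Ferrari, G., Lempa, J., Rodosthenous, N. and Saarinen, H. (2026). Stationary
ergodic mean-field games of constrained singular controls. arXiv:2610.13544.

\bibitem[Karatzas and Wang(2001)]{KW}
Karatzas, I. and Wang, H. (2001). Connections between bounded-variation control
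and Dynkin games. In \emph{Optimal Control and Partial Differential Equations}.
IOS Press.

\bibitem[Kruk et al.(2007)]{KLRS}
Kruk, \L., Lehoczky, J., Ramanan, K. and Shreve, S. (2007). An explicit formula
for the Skorokhod map on $[0,a]$. \emph{Ann. Probab.} 35, 1740--1768.

\bibitem[Kulpa(1997)]{Kulpa}
Kulpa, W. (1997). The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly}
104, 545--550.

\bibitem[Kyprianou(2006)]{Kyp}
Kyprianou, A.E. (2006). \emph{Introductory Lectures on Fluctuations of L\'evy
Processes with Applications}. Springer.

\bibitem[Lasry and Lions(2007)]{LL}
Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Jpn. J. Math.} 2,
229--260.

\bibitem[Mordecki et al.(2026)]{MMO}
Mordecki, E., Muler, N. and Oli\'u, F. (2026). Singular control with
state-dependent costs for L\'evy processes. arXiv:2605.15993.

\bibitem[Mordecki and Oli\'u(2024)]{MO}
Mordecki, E. and Oli\'u, F. (2024). Two sided long-time optimization singular
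control problems for L\'evy processes and Dynkin's games. arXiv:2403.05731.

\bibitem[Noba and Yamazaki(2023)]{NY}
Noba, K. and Yamazaki, K. (2023). On singular control for L\'evy processes.
\emph{Math. Oper. Res.} 48. doi:10.1287/moor.2022.1298.

\bibitem[Oli\'u(2025)]{O}
Oli\'u, F. (2025). Mean-field games with two-sided singular controls for L\'evy
processes. arXiv:2505.22936.

\end{thebibliography}

\end{document}
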